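\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcalK}{\mathcal{K}}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}

\begin{document}

\title{\Large\textbf{Cumulants, Eulerian Polynomials, and Scale Mixtures in a Generalized P\'olya Equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent and identically distributed, and let $R_1,\ldots,R_n$ be independent random coefficients. Bagyan and Richards (2026) extended P\'olya's equation $\sqrt2 X_1 \eqdist X_1+X_2$ to an equation modeled on the $n$th joint cumulant. Under regularity conditions, they showed that it characterizes the normal distribution once the moments of $X_1$ of orders $4,6,\ldots,2n-2$ are prescribed. We ask which normal scale mixtures satisfy the equation when nothing is prescribed.

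For coefficients that are constant, or bounded away from zero, we prove without any moment assumption that the answer consists of the normal distributions and those two-component mixtures, with arbitrary variances, whose weights $p$ and $1-p$ make $-p/(1-p)$ a zero of the Eulerian polynomial $A_{n-1}$. If $X_1$ has moments of all orders, then the same answer holds for bounded coefficients, for normal coefficients with a common variance and, when $n \le 4$, for all coefficients with finite moments. The method also shows that if a nonnegative random variable with finite moments takes more than two values, then all its sufficiently high powers have non-zero $n$th cumulant.

For every $n \ge 4$, the restriction to scale mixtures cannot be removed. With Rayleigh coefficients the equation becomes a differential equation, which for $n=4$ is a generalized Chazy equation, and we construct probability densities that satisfy it and are not scale mixtures. Parallel results are obtained for mixtures of exponential distributions.

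\smallskip
\noindent
{\em Running head}: Scale Mixtures in a Generalized P\'olya Equation.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Suppose that $X_1$ and $X_2$ are independent copies of a random variable with finite variance. By a theorem of P\'olya \cite{Polya}, the relation $\sqrt2 X_1 \eqdist X_1+X_2$ forces their distribution to be normal. Accounts of the resulting theory of identically distributed linear forms, with constant or random coefficients, are given by Kagan, \textit{et al.}~\cite{Kagan}, Kakosyan, \textit{et al.}~\cite{Kakosyan}, and Bryc \cite{Bryc}.

The present article is prompted by an extension due to Bagyan and Richards \cite{BR}. Let $X_1,\ldots,X_n,R_1,\ldots,R_n$ be mutually independent, where the $X_m$ have a common characteristic function $\psi$. Write $\Pi_n$ for the set of partitions of $\{1,\ldots,n\}$ and $|\nu|$ for the number of blocks of $\nu \in \Pi_n$, and put
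$$
c_\nu = (-1)^{|\nu|-1}(|\nu|-1)!, \qquad \|R_B\| = \Big(\sum_{m \in B} R_m^2\Big)^{1/2}.
$$
The equation introduced in \cite{BR}, which we call the \textit{cumulant equation}, is
\begin{equation}
\label{eq_main}
\sum_{\nu \in \Pi_n} c_\nu \E \exp\Big(\ii t \sum_{B \in \nu} \|R_B\| X_{\min(B)}\Big) = 0, \qquad t \in \R.
\end{equation}
When $\psi$ is analytic and the $R_m$ have finite moments, it is shown in \cite{BR} that every solution is symmetric, and that its moments obey a recurrence relation which leaves those of orders $2,4,\ldots,2n-2$ free. Giving these their normal values yields the normal distribution \cite[Theorem 2.1]{BR}. For odd $n$, a second prescription yields mixtures of two normal distributions with equal weights \cite[Theorem 4.1]{BR}.

This raises the question of which mixtures satisfy \eqref{eq_main} when no moments are prescribed. Recall that $X_1$ is a \textit{normal scale mixture} if
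\begin{equation}
\label{eq_mixture}
\psi(t) = \E \exp(-St^2), \qquad t \in \R,
\end{equation}
for some random variable $S \ge 0$. Since $n-1$ constants are free, one might expect that more and more components become possible as $n$ increases.

To see what is involved, take $n=4$ and $R_1=\cdots=R_4=1$. Then \eqref{eq_main} reads
$$
\psi(2t) - 4\psi(\sqrt3 t)\psi(t) - 3\psi(\sqrt2 t)^2 + 12\psi(\sqrt2 t)\psi(t)^2 - 6\psi(t)^4 = 0.
$$
Under \eqref{eq_mixture}, the left-hand side is the fourth cumulant of $Y^{t^2}$, where $Y = e^{-S}$. So we are asking whether a positive random variable can have the normal kurtosis after every power transformation. This happens if $Y$ takes two values with probabilities $\frac12 \pm \frac{1}{2\sqrt3}$, and we shall prove that it happens for no other non-constant $Y$.

For general $n$, and for the classes of coefficients specified in Sections \ref{sec_mixtures} and \ref{sec_further}, we prove that a third component is never possible, and that the weights of two components are determined by the zeros of an Eulerian polynomial. The proof examines the distribution of $S$ at an endpoint of its support. A first-order calculation shows that there is an atom at that endpoint, and that its mass is a zero of the $n$th cumulant of the Bernoulli distribution. At such a zero the leading terms cancel. The main step is to show that the dominant remaining terms all have the same sign, whatever the distribution of the remaining mass.

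Several ingredients come from earlier work. That two-component mixtures satisfy \eqref{eq_main} is proved by the multilinearity argument used in \cite[Section 4]{BR} for equal weights; our contribution is the converse. We represent joint cumulants as averages of cumulants of indicators, as in the extension of Hoeffding's lemma by Block and Fang \cite{Block_Fang}. The reality of the zeros of the Eulerian polynomials goes back to Frobenius \cite{Frobenius}, and Lemma \ref{lem_sign} is akin to the interlacing of refined Eulerian polynomials studied by Savage and Visontai \cite{Savage_Visontai}. For third cumulants of powers, the closest result known to us is van Zwet's theorem \cite{vanZwet} that increasing convex transformations increase skewness.

The article is arranged in the following way. Section \ref{sec_mixtures} treats a class of coefficients that contains all non-zero constants, with no moment assumptions, and also gives the eventual sign of the cumulants of high powers of a random variable. Section \ref{sec_further} assumes that $X_1$ has finite moments, and treats bounded coefficients, normal coefficients with a common variance, and the case $n \le 4$. In Section \ref{sec_nonmixtures} we construct, for Rayleigh coefficients and every $n \ge 4$, solutions that are not scale mixtures. Section \ref{sec_exponential} concerns mixtures of exponential distributions, and Section \ref{sec_conclusions} lists the cases that we have not settled.

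\section{Characterizations of some normal scale mixtures}
\label{sec_mixtures}

Throughout, $n \ge 2$, the variables $X_1,\ldots,X_n,R_1,\ldots,R_n$ are mutually independent, and $\P(R_m \neq 0) > 0$ for each $m$. We write $Q_m = R_m^2$ and $Q_B = \sum_{m \in B} Q_m$. A point mass at $0$ is counted as a normal distribution.

The joint cumulant of $U_1,\ldots,U_n$ is
$$
\kappa(U_1,\ldots,U_n) = \sum_{\nu \in \Pi_n} c_\nu \prod_{B \in \nu} \E \prod_{m \in B} U_m,
$$
and $\kappa_n(U) = \kappa(U,\ldots,U)$. It is symmetric and multilinear, and is unchanged when a constant is added to any argument \cite{McCullagh}.

The $n$th cumulant of the indicator of an event of probability $p$ is the polynomial
$$
\beta_n(p) = \sum_{\nu \in \Pi_n} c_\nu p^{|\nu|}.
$$
It satisfies the classical recursion
\begin{equation}
\label{eq_beta}
\beta_1(p) = p, \qquad \beta_j(p) = p(1-p)\beta_{j-1}'(p), \quad j \ge 2,
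\end{equation}
which also follows from the proof of Lemma \ref{lem_kernel}. By Rolle's theorem, $\beta_n$ has $n$ simple zeros,
$$
0 < p_{n,1} < \cdots < p_{n,n-2} < 1,
$$
and they are symmetric about $\frac12$ because $\beta_n(1-p) = (-1)^n\beta_n(p)$. In terms of the Eulerian polynomials $A_1(x) = 1$, $A_2(x) = 1+x$, $A_3(x) = 1+4x+x^2, \ldots$ (see \cite{Comtet}), we have
$$
\beta_n(p) = p(1-p)^{n-1} A_{n-1}\big(-p/(1-p)\big).
$$
We therefore call a random variable \textit{$n$-Eulerian} if it is constant, or if it takes exactly two values, with probabilities $p_{n,i}$ and $1-p_{n,i}$ for some $i$. We also put
$$
\iota(p) = \#\{i : p_{n,i} \le p\}.
$$
Since $\beta_n'(0) = 1$, the sign of $\beta_n(p)$ is $(-1)^{\iota(p)}$ whenever $0<p<1$ and $\beta_n(p) \neq 0$.

Define $L_m(u) = \E[\exp(-uQ_m);\, Q_m > 0]$ for $u \ge 0$. The condition on the coefficients in this section is
\begin{equation}
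\label{eq_condA}
\lim_{u \to \infty} \frac{L_m(\lambda u)}{L_m(u)} = 0 \qquad \text{for all } \lambda > 1 \text{ and } m=1,\ldots,n.
\end{equation}
If there is $q>0$ such that $Q_m \ge q$ whenever $Q_m \neq 0$, then the ratio is at most $e^{-(\lambda-1)qu}$. Thus \eqref{eq_condA} holds for constant coefficients, for integer-valued coefficients, and for all coefficients that are bounded away from zero.

\begin{theorem}
\label{thm_main}
Let $X_1$ be the normal scale mixture \eqref{eq_mixture}, where $S \ge 0$ is arbitrary.
\begin{enumerate}[label=(\roman*), nosep]
\item If $S$ is $n$-Eulerian then \eqref{eq_main} holds, whatever the coefficients.
\item Conversely, suppose that the coefficients satisfy \eqref{eq_condA}. If \eqref{eq_main} holds, even if only along a sequence $t_k \to \infty$, then $S$ is $n$-Eulerian.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex_weights}
Take $R_1=\cdots=R_n=1$. Apart from the normal distributions, the scale mixtures that satisfy \eqref{eq_main} are exactly the distributions $pN(0,\sigma_1^2) + (1-p)N(0,\sigma_2^2)$ in which $\sigma_1^2, \sigma_2^2 \ge 0$ are arbitrary and $p \in \{p_{n,1},\ldots,p_{n,n-2}\}$. For $n=3$, $4$, and $5$, these sets are
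$$
\Big\{\frac12\Big\}, \qquad \Big\{\frac12 \pm \frac{1}{2\sqrt3}\Big\}, \qquad \text{and} \qquad \Big\{\frac12,\ \frac12 \pm \frac{1}{\sqrt6}\Big\}.
$$
Equal weights occur precisely when $n$ is odd, which accounts for the parity condition in \cite[Theorem 4.1]{BR}.
\end{example}

The same method gives a result about cumulants alone.

\begin{theorem}
\label{thm_powers}
Let $Y \ge 0$ have finite moments of all orders, and suppose that $Y$ is not $n$-Eulerian. Let $p$ be the probability that $Y$ equals its essential supremum, so that $p=0$ if $Y$ is unbounded. Then there is $u_0$ such that
$$
(-1)^{\iota(p)} \kappa(Y^{u_1},\ldots,Y^{u_n}) > 0 \qquad \text{for all } u_1,\ldots,u_n \ge u_0.
$$
If $p=0$ then $\kappa(Y^{u_1},\ldots,Y^{u_n})/\E(Y^{u_1+\cdots+u_n}) \to 1$ as $\min_m u_m \to \infty$.
\end{theorem}

In particular, if $Y \ge 0$ has finite moments and $\kappa_n(Y^j) = 0$ for infinitely many positive integers $j$, then $Y$ takes at most two values.

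\subsection{Preliminaries}

Let $U$ be uniformly distributed on $[0,1]$, and define the bounded symmetric function
$$
C(x_1,\ldots,x_n) = \kappa\big(\one\{U \le x_1\},\ldots,\one\{U \le x_n\}\big), \qquad 0 \le x_1,\ldots,x_n \le 1.
$$
Define polynomials in $z$ by
\begin{equation}
\label{eq_g}
g_1(z) = z, \qquad g_j(z) = z(1-x_jz)\, g_{j-1}'(z), \quad j \ge 2,
\end{equation}
and put $D(x_2,\ldots,x_{n-1}) = g_{n-1}'(1)$. The polynomial $D$ is affine in each of its variables. For instance, $D = 1-2x_2$ when $n=3$, and $D = 1-4x_2-2x_3+6x_2x_3$ when $n=4$.

\begin{lemma}
\label{lem_kernel}
If $0 \le x_1 \le \cdots \le x_n \le 1$ then
$$
C(x_1,\ldots,x_n) = x_1(1-x_n)D(x_2,\ldots,x_{n-1}).
$$
Further, if all the $x_j$ are equal to $p$ then $p\,g_j(z) = \beta_j(pz)$.
\end{lemma}

\begin{proof}
We show by induction on $j$ that
\begin{equation}
\label{eq_g_sum}
x_1 g_j(z) = \sum_{\nu \in \Pi_j} c_\nu z^{|\nu|} \prod_{B \in \nu} x_{\min(B)}.
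\end{equation}
The case $j=1$ is clear. Consider the term that belongs to a partition of $\{1,\ldots,j-1\}$ with $l$ blocks. Placing $j$ in one of the $l$ blocks leaves the term unchanged, and making $\{j\}$ a new block multiplies it by $-lx_jz$. The total factor is $l(1-x_jz)$, and multiplication by $l$ is the effect of the operator $z\,\mathrm{d}/\mathrm{d}z$. This proves \eqref{eq_g_sum}.

For ordered arguments, $\E\prod_{m \in B}\one\{U \le x_m\} = x_{\min(B)}$. Hence $C = x_1g_n(1) = x_1(1-x_n)g_{n-1}'(1)$. The last assertion is also immediate from \eqref{eq_g_sum}.
\end{proof}

The next lemma is the sign property on which the article rests. We write $\partial_j$ for $\partial/\partial x_j$.

\begin{lemma}
\label{lem_sign}
Let $n \ge 3$ and $p = p_{n,i}$. Then
\begin{equation}
\label{eq_partials}
D(p,\ldots,p) = 0 \qquad \text{and} \qquad (-1)^i\partial_jD(p,\ldots,p) > 0, \quad j=2,\ldots,n-1.
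\end{equation}
Moreover, there are constants $\delta, K > 0$ such that
\begin{equation}
\label{eq_C_lower}
(-1)^i C(x_1,\ldots,x_n) \ge K(x_{n-1}-p)(1-x_n)
\end{equation}
whenever $p \le x_1 \le \cdots \le x_n \le 1$ and $x_{n-2} \le p+\delta$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem_kernel}, at the point $(p,\ldots,p)$ all zeros of $g_j$ and $g_j'$ are real and simple. Near that point, therefore, they remain real and simple and depend smoothly on $x_2,\ldots,x_j$.

If a polynomial has distinct real zeros $\rho_1,\ldots,\rho_j$, then each zero $\zeta$ of its derivative satisfies $\sum_l (\zeta-\rho_l)^{-1} = 0$. Implicit differentiation gives
$$
\frac{\partial\zeta}{\partial\rho_l} = \frac{(\zeta-\rho_l)^{-2}}{\sum_h (\zeta-\rho_h)^{-2}} > 0.
$$
By \eqref{eq_g}, the zeros of $g_j$ are $0$, $1/x_j$, and the $j-2$ zeros of $g_{j-1}'$. It follows by induction on $j \ge 2$ that every zero of $g_j'$ has a strictly negative partial derivative with respect to each of $x_2,\ldots,x_j$.

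Let $\zeta_1 < \cdots < \zeta_{n-2}$ be the zeros of $g_{n-1}'$. Since $g_{n-1}'(0) = 1$, we have $D = \prod_l (1-1/\zeta_l)$. At $(p,\ldots,p)$ we have $g_{n-1}'(z) = \beta_{n-1}'(pz)$, so $\zeta_l = p_{n,l}/p$ by \eqref{eq_beta}. Thus $\zeta_i = 1$ and $D=0$ at that point, and
$$
\partial_jD = (\partial_j\zeta_i)\prod_{l \neq i}(1-1/\zeta_l).
$$
Exactly $i-1$ factors of the product are negative, and $\partial_j\zeta_i<0$. This proves \eqref{eq_partials}.

Choose $\delta, K_0>0$ such that $(-1)^i\partial_jD \ge K_0$ on the cube $[p,p+\delta]^{n-2}$ for every $j$. Then $(-1)^iD \ge 0$ on that cube. Because $D$ is affine in $x_{n-1}$,
$$
D(x_2,\ldots,x_{n-1}) = D(x_2,\ldots,x_{n-2},p) + (x_{n-1}-p)\,\partial_{n-1}D(x_2,\ldots,x_{n-2},p).
$$
Hence $(-1)^iD \ge K_0(x_{n-1}-p)$ under the stated conditions, even when $x_{n-1} > p+\delta$. Lemma \ref{lem_kernel} now gives \eqref{eq_C_lower} with $K = pK_0$.
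\end{proof}

In the next two lemmas, $V$ is a non-constant real random variable with distribution function $F$, essential infimum $v_0 \ge -\infty$, and essential supremum $v_1 \le \infty$, and $p = \P(V=v_0)$. For $m=1,\ldots,n$ and $k \ge 1$, the function $f_{m,k}$ is defined for real $v \ge v_0$. It is continuous, non-increasing, nonnegative, and positive for $v<v_1$, and $f_{m,k}(V)$ has finite moments. We put
$$
\kappa^{(k)} = \kappa\big(f_{1,k}(V),\ldots,f_{n,k}(V)\big).
$$
All limits are taken as $k \to \infty$, and we suppress the index $k$ on $f_{m,k}$.

\begin{lemma}
\label{lem_no_atom}
Suppose that $p=0$, and that $f_m(v')/f_m(v) \to 0$ for all $m$ whenever $v_0<v<v'<v_1$. Then $\kappa^{(k)}/\E\prod_{m=1}^n f_m(V) \to 1$.
\end{lemma}

\begin{proof}
Given $\eta \in (0,1)$, choose $v_0<v<v'<v_1$ with $F(v') \le \eta$, and let $A = \{V \le v'\}$. For a block $B$, write $f_B = \prod_{m \in B}f_m$. Then
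$$
\E[f_B(V);\,A^c] \le f_B(v') = o(f_B(v)), \qquad \E[f_B(V);\,A] \ge F(v)f_B(v).
$$
Since $F(v)>0$, we obtain $\E f_B(V) = (1+o(1))\E[f_B(V);\,A]$. Chebyshev's inequality for similarly ordered functions, applied conditionally on $A$, gives
$$
\prod_{B \in \nu}\E[f_B(V);\,A] \le \P(A)^{|\nu|-1}\E\prod_{m=1}^n f_m(V).
$$
So, relative to the one-block term of $\kappa^{(k)}$, the product that belongs to any other partition is at most $\eta+o(1)$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{lemma}
\label{lem_atom}
Suppose that $p>0$, and that
$$
\frac{f_m(v)}{f_m(v_0)} \to 0 \qquad \text{and} \qquad \limsup\frac{f_m(v')}{f_m(v)} < 1
$$
for all $m$ whenever $v_0<v<v'<v_1$. If $V$ is not $n$-Eulerian then $(-1)^{\iota(p)}\kappa^{(k)} > 0$ for all large $k$.
\end{lemma}

\begin{proof}
We may assume that $f_m(v_0) = 1$. Then $f_m(V) \to \one\{V=v_0\}$ boundedly, so $\kappa^{(k)} \to \beta_n(p)$. This settles the case $\beta_n(p) \neq 0$.

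Now let $p = p_{n,i}$, so that $n \ge 3$ and $\iota(p) = i$. Since $V$ is not $n$-Eulerian it is not two-valued, so there is $v^*$ with $p<F(v^*)<1$. With $\delta$ as in Lemma \ref{lem_sign}, define
$$
a = \inf\big\{v : F(v) \ge \min\{p+\delta, F(v^*)\}\big\}.
$$
By the right-continuity of $F$, we have $a>v_0$, and there is $a'>a$ such that
\begin{equation}
\label{eq_a}
F(a-) \le p+\delta, \qquad p < F(a) \le F(a') < 1.
\end{equation}
In particular, $a'<v_1$.

Let $T_1,\ldots,T_n$ be independent random variables with values in $[v_0,\infty]$ such that $\P(T_m \ge v) = f_m(v)$ for real $v \ge v_0$. Then $f_m(V)$ is the average of $\one\{V \le \tau\}$ over the distribution of $T_m$. Since $\E\prod_{m \in B}\one\{V \le \tau_m\} = \min_{m \in B}F(\tau_m)$, Fubini's theorem gives
\begin{equation}
\label{eq_Hoeffding}
\kappa^{(k)} = \E C\big(F(T_1),\ldots,F(T_n)\big),
\end{equation}
where $F(\infty) = 1$. Let $x_1 \le \cdots \le x_n$ be the ordered values of the $F(T_m)$; all of them are at least $p$.

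If at most two of the $T_m$ are greater than or equal to $a$, then $x_{n-2} \le p+\delta$ by \eqref{eq_a}, and so $(-1)^iC \ge 0$ by \eqref{eq_C_lower}. This case contains the disjoint events
$$
G_{lm} = \{T_l, T_m \in [a,a'), \text{ and } T_h<a \text{ for all } h \neq l,m\}, \qquad l<m.
$$
On each of them, $(-1)^iC \ge K(F(a)-p)(1-F(a')) > 0$. Moreover, by the hypotheses there is $K_1>0$ such that, for large $k$,
$$
\P(G_{lm}) = \big(f_l(a)-f_l(a')\big)\big(f_m(a)-f_m(a')\big)\prod_{h \neq l,m}\big(1-f_h(a)\big) \ge K_1f_l(a)f_m(a).
$$

The probability that three or more of the $T_m$ are greater than or equal to $a$ is at most $\sum_{h<l<m}f_h(a)f_l(a)f_m(a)$, and $C$ is bounded. Therefore \eqref{eq_Hoeffding} yields constants $K_2,K_3>0$ such that, for large $k$,
$$
(-1)^i\kappa^{(k)} \ge K_2\sum_{l<m}f_l(a)f_m(a) - K_3\sum_{h<l<m}f_h(a)f_l(a)f_m(a).
$$
Each $f_m(a)$ is positive and tends to $0$, so the right-hand side is eventually positive.
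\end{proof}

\subsection{Proofs of Theorems \ref{thm_main} and \ref{thm_powers}}

By independence, the left-hand side of \eqref{eq_main} equals
\begin{equation}
\label{eq_blocks}
\sum_{\nu \in \Pi_n}c_\nu\prod_{B \in \nu}\E\psi(t\|R_B\|).
\end{equation}
Under \eqref{eq_mixture}, with $S$ taken independent of the coefficients,
$$
\E\psi(t\|R_B\|) = \E\exp(-t^2SQ_B) = \E\prod_{m \in B}\big[L_m(t^2S)+\P(Q_m=0)\big].
$$
Additive constants do not affect a joint cumulant, so \eqref{eq_blocks} is equal to
\begin{equation}
\label{eq_reduced}
\kappa\big(L_1(t^2S),\ldots,L_n(t^2S)\big).
\end{equation}

\noindent
\textbf{Proof of Theorem \ref{thm_main}(i)}: If $S$ is constant then \eqref{eq_reduced} vanishes. If $S$ takes the values $s_1$ and $s_2$ with probabilities $p$ and $1-p$, then each $L_m(t^2S)$ is an affine function of $\one\{S=s_1\}$. Hence \eqref{eq_reduced} equals
$$
\beta_n(p)\prod_{m=1}^n\big[L_m(t^2s_1)-L_m(t^2s_2)\big],
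$$
and this vanishes when $p=p_{n,i}$. \qed

\bigskip

\noindent
\textbf{Proof of Theorem \ref{thm_main}(ii)}: Suppose that $S$ is not $n$-Eulerian. Take $V=S$ and $f_{m,k}(v) = L_m(t_k^2v)$. By \eqref{eq_condA}, $f_{m,k}(v')/f_{m,k}(v) \to 0$ whenever $0<v<v'$. The same is true for $v=0$, by dominated convergence. Thus Lemma \ref{lem_no_atom} or Lemma \ref{lem_atom} applies, according as $p=0$ or $p>0$. In both cases \eqref{eq_reduced} is non-zero at $t=t_k$ for large $k$, which is a contradiction. \qed

\bigskip

\noindent
\textbf{Proof of Theorem \ref{thm_powers}}: It suffices to consider an arbitrary sequence of exponents with $\min_m u_{m,k} \to \infty$. Take $V=-Y$ and $f_{m,k}(v) = \max\{-v,0\}^{u_{m,k}}$. For $v<v'<v_1$ we have $v'<0$, so $f_{m,k}(v')/f_{m,k}(v) = (v'/v)^{u_{m,k}} \to 0$. The assertions now follow from Lemmas \ref{lem_no_atom} and \ref{lem_atom}. \qed

\section{Further classes of random coefficients}
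\label{sec_further}

Condition \eqref{eq_condA} fails for coefficients that are normal, or uniform on $[0,1]$. For these we work at the upper endpoint of the support of $S$. Put $M_m(u) = \E\exp(uQ_m)$, and consider the following condition: there is $\rho \in (0,\infty]$ such that, for all $m$,
\begin{equation}
\label{eq_condB}
M_m(u) < \infty \ \text{ for } u<\rho, \qquad M_m(u) \to \infty \ \text{ as } u \uparrow \rho.
\end{equation}

\begin{theorem}
\label{thm_further}
Let $X_1$ be the normal scale mixture \eqref{eq_mixture}, and suppose that $X_1$ has finite moments of all orders. Suppose also that either
\begin{enumerate}[label=(\roman*), nosep]
\item the coefficients satisfy \eqref{eq_condB}, or
\item $n \le 4$ and the coefficients have finite moments of all orders.
\end{enumerate}
Then \eqref{eq_main} holds if and only if $S$ is $n$-Eulerian.
\end{theorem}

\begin{example}
Condition \eqref{eq_condB} holds with $\rho=\infty$ if all the coefficients are bounded. It holds with $\rho = 1/(2\sigma^2)$ if they are normal with a common variance $\sigma^2$, and with $\rho=1$ if each $R_m^2$ has the standard exponential distribution.
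\end{example}

\subsection{Preliminaries}

The moments $\mu_j = \E(S^j)$ are finite, because those of $X_1$ are finite. Let $b_{m,j} = \E(Q_m^j)/j!$, which is positive. For a vector $J = (j_1,\ldots,j_n)$ of positive integers, write
$$
|J| = j_1+\cdots+j_n, \qquad b_J = \prod_{m=1}^n b_{m,j_m}, \qquad \kappa_J = \kappa(S^{j_1},\ldots,S^{j_n}).
$$
By H\"older's inequality, $|\kappa_J| \le K\mu_{|J|}$ with $K = \sum_\nu|c_\nu|$. The next lemma is the recurrence relation of \cite[Section 2]{BR}, written for scale mixtures.

\begin{lemma}
\label{lem_recurrence}
If \eqref{eq_main} holds then
\begin{equation}
\label{eq_recurrence}
\sum_{|J|=j}b_J\kappa_J = 0, \qquad j \ge n.
\end{equation}
\end{lemma}

\begin{proof}
The function $u \mapsto \E\exp(-uSQ_B)$ is infinitely differentiable on $[0,\infty)$. By the multinomial theorem, its formal Taylor series at $0$ is the sum of
$$
\E\prod_{m \in B}b_{m,j_m}(-uS)^{j_m}
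$$
over all nonnegative integers $j_m$, $m \in B$. Insert these series into \eqref{eq_blocks}, with $u=t^2$. The coefficient of $(-u)^j$ is the sum in \eqref{eq_recurrence}, extended to nonnegative indices. The additional terms vanish, because a joint cumulant with a constant argument is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm_further}}

Sufficiency is contained in Theorem \ref{thm_main}(i). So we assume that \eqref{eq_main} holds and that $S$ is not constant.

\bigskip

\noindent
\textbf{Proof of Theorem \ref{thm_further}(i)}: We first show that $S$ has an atom at its essential supremum. If not, then Theorem \ref{thm_powers} provides $j_0$ such that $\kappa_J \ge \mu_{|J|}/2$ whenever $\min_m j_m \ge j_0$. Dividing \eqref{eq_recurrence} by $\mu_j$, we obtain
$$
\frac12\sum_{\substack{|J|=j \\ \min_m j_m \ge j_0}}b_J \le K\sum_{\substack{|J|=j \\ \min_m j_m<j_0}}b_J.
$$
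Multiply this inequality by $u^j$, where $0<u<\rho$, sum over $j$, and divide by $\prod_mM_m(u)$. With $\omega_m(u) = \sum_{j<j_0}b_{m,j}u^j/M_m(u)$, the result implies that
\begin{equation}
\label{eq_omega}
\frac12\prod_{m=1}^n\big(1-\omega_m(u)\big) \le K\sum_{m=1}^n\omega_m(u).
\end{equation}
However, $\omega_m(u) \to 0$ as $u \uparrow \rho$. For $\rho<\infty$ this follows from \eqref{eq_condB}, and for $\rho=\infty$ it follows from $M_m(u) \ge b_{m,j_0}u^{j_0}$. This contradicts \eqref{eq_omega}.

Thus $S$ is bounded and has an atom at its essential supremum. The equations \eqref{eq_recurrence} are homogeneous, so we may take that supremum to be $1$. Then the $\kappa_J$ are bounded. Multiplying \eqref{eq_recurrence} by $u^j$ and summing over $j$, we obtain
\begin{equation}
\label{eq_M}
\kappa\big(M_1(uS),\ldots,M_n(uS)\big) = 0, \qquad 0<u<\rho.
\end{equation}

Choose $0<u_k \uparrow \rho$, and take $V=-S$ and $f_{m,k}(v) = M_m(-u_kv)$ for $v \ge -1$. By Jensen's inequality, $M_m(\lambda x) \le M_m(x)^\lambda$ for $0<\lambda<1$. Therefore
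$$
\frac{f_{m,k}(v')}{f_{m,k}(v)} \le M_m(-u_kv)^{-(1-v'/v)}, \qquad -1 \le v<v'<0.
$$
For $v=-1$ the right-hand side tends to $0$, by \eqref{eq_condB}. For $v>-1$ it is bounded away from $1$, because $M_m(-u_kv) \ge M_m(-u_1v) > 1$. Hence Lemma \ref{lem_atom} applies, and \eqref{eq_M} shows that $S$ is $n$-Eulerian. \qed

\bigskip

\noindent
\textbf{Proof of Theorem \ref{thm_further}(ii)}: Let $Z$ be the standardization of $S$, with mean $0$ and variance $1$. The cases $j=n$ and $j=n+1$ of \eqref{eq_recurrence}, together with symmetry and multilinearity, give
\begin{equation}
\label{eq_first_two}
\kappa_n(Z) = 0, \qquad \kappa(Z^2,Z,\ldots,Z) = 0.
\end{equation}
For $n=2$ this is impossible, so $S$ must be constant. For $n=3,4$ it suffices to show that $Z$ is two-valued, because $\kappa_n(Z)=0$ then makes $S$ $n$-Eulerian.

If $n=3$ then $0 = \kappa(Z^2,Z,Z) = \E(Z^2-1)^2$, so $Z$ is two-valued.

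Let $n=4$ and $\gamma = \E(Z^3)$; by \eqref{eq_first_two}, $\E(Z^4) = 3$. In the case $j=6$ of \eqref{eq_recurrence}, we expand the powers of $S$ in powers of $Z$ and remove the lower-order terms by means of \eqref{eq_first_two}. It follows that a linear combination, with strictly positive coefficients, of $\kappa(Z^3,Z,Z,Z)$ and $\kappa(Z^2,Z^2,Z,Z)$ is zero. By direct calculation,
\begin{align*}
\kappa(Z^3,Z,Z,Z) &= \E(Z^6)-9-\gamma^2 = \E(Z^3-3Z-\gamma)^2, \\
\kappa(Z^2,Z^2,Z,Z) &= \E(Z^6)-7-2\gamma^2 = \E(Z^3-3Z-\gamma)^2+\E(Z^2-\gamma Z-1)^2.
\end{align*}
Hence $Z^2-\gamma Z-1 = 0$ almost surely, and $Z$ is two-valued. \qed

\section{Solutions that are not scale mixtures}
\label{sec_nonmixtures}

We now show that the assumption \eqref{eq_mixture} is needed in Theorem \ref{thm_further} for every $n \ge 4$. For a smooth function $y$, define
$$
y^{[b]} = \frac{(-1)^{b-1}}{(b-1)!}\,y^{(b-1)}, \qquad \mcalK_n[y] = \sum_{\nu \in \Pi_n}c_\nu\prod_{B \in \nu}y^{[|B|]},
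$$
where $|B|$ is the size of $B$.

\begin{theorem}
\label{thm_nonmixtures}
Let $R_1,\ldots,R_n$ be Rayleigh random variables, normalized so that each $R_m^2$ has the standard exponential distribution.
\begin{enumerate}[label=(\roman*), nosep]
\item A characteristic function $\psi$ satisfies \eqref{eq_main} if and only if the function
$$
y(x) = \int_0^\infty e^{-xu}\psi(\sqrt u)\dd u, \qquad x>0,
$$
satisfies the differential equation $\mcalK_n[y] = 0$.
\item Let $n \ge 4$, $p = p_{n,n-3}$, and $s_1>s_2>0$. For all sufficiently small real $\theta \neq 0$, there is a distribution $P_\theta$ that has a positive density and an entire characteristic function, satisfies \eqref{eq_main}, and is not a normal scale mixture. As $\theta \to 0$, $P_\theta$ converges in total variation to $pN(0,2s_1)+(1-p)N(0,2s_2)$.
\end{enumerate}
\end{theorem}

\begin{example}
\label{ex_Chazy}
For $n=4$, the equation $\mcalK_4[y] = 0$ is
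$$
y'''+12yy''+18(y')^2+72y^2y'+36y^4 = 0.
$$
With $Y=-6y$, it becomes
$$
Y''' = 2YY''-3(Y')^2+\frac{4}{36-k^2}\,(6Y'-Y^2)^2, \qquad k = 2\sqrt3.
$$
This is the generalized Chazy equation \cite{Chazy}, whose general solution can be expressed through ratios of hypergeometric functions; see Clarkson and Olver \cite{Clarkson_Olver} and Randall \cite{Randall}. The known residues $-3 \pm k/2$ of its singular solutions are $-6$ times the weights in Example \ref{ex_weights}. The exponent $r$ in Lemma \ref{lem_series} is, in this case, equal to $2\sqrt3$.
\end{example}

\subsection{Preliminaries}

The first lemma extends to all $n$ the well-known projective symmetry of Chazy's equation \cite{Clarkson_Olver}.

\begin{lemma}
\label{lem_Moebius}
Let $s_1 \neq s_2$ and $w(x) = (x+s_1)/(x+s_2)$. If $f$ is analytic and
$$
y(x) = w'(x)f(w(x))+\frac{1}{x+s_2},
$$
then $\mcalK_n[y](x) = w'(x)^n\,\mcalK_n[f](w(x))$.
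\end{lemma}

\begin{proof}
Fix $x$. Both sides depend on $f$ only through the numbers $f^{[b]}(w(x))$, $b=1,\ldots,n$. Choose distinct points $\zeta_0,\ldots,\zeta_n$, different from $x$ and $-s_2$, and put $\eta_l = 1/(w(x)-w(\zeta_l))$. The $\eta_l$ are distinct, so there are complex numbers $\pi_l$ such that
$$
\sum_l\pi_l = 1, \qquad \sum_l\pi_l\eta_l^b = f^{[b]}(w(x)), \quad b=1,\ldots,n.
$$
We may therefore assume that $f(w) = \sum_l\pi_l/(w-w(\zeta_l))$. The identity
$$
\frac{w'(x)}{w(x)-w(\zeta)}+\frac{1}{x+s_2} = \frac{1}{x-\zeta}
$$
shows that $y$ is then the function $\sum_l\pi_l/(x-\zeta_l)$, and hence
$$
y^{[b]}(x) = \sum_l\pi_l\Big(w'(x)\eta_l+\frac{1}{x+s_2}\Big)^b.
$$
The lemma now follows from the rule $\kappa_n(\alpha\eta+\alpha') = \alpha^n\kappa_n(\eta)$. That rule is a polynomial identity in the moments, so it remains valid for complex weights with sum $1$.
\end{proof}

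\begin{lemma}
\label{lem_series}
Let $n \ge 4$ and $p=p_{n,n-3}$. There are a real number $r>1$ and a real power series $H(\xi) = \xi+\sum_{j \ge 2}h_j\xi^j$, with positive radius of convergence, such that for real $\theta$ the function
$$
f(w) = \frac{p+H(\theta w^r)}{w}
$$
satisfies $\mcalK_n[f] = 0$ wherever $\operatorname{Re}w>0$ and $|\theta w^r|$ is less than that radius.
\end{lemma}

\begin{proof}
Let $\gamma_b$ be the partial derivative of $\sum_\nu c_\nu\prod_{B \in \nu}m_{|B|}$ with respect to $m_b$, evaluated at $m_1=\cdots=m_n=p$. Note that $\gamma_n=1$. Define
$$
e_b(x) = \frac{1}{(b-1)!}\prod_{l=1}^{b-1}(l-x), \qquad P(x) = \sum_{b=1}^n\gamma_be_b(x).
$$
We first show that the polynomial $P$, which has degree $n-1$, has a real zero greater than $1$.

For $0<v<1$ and small $\eta>0$, the random variable $(1-v)\one\{U \le p\}+v\one\{U \le p+\eta\}$ has moments $p+\eta v^b$. We calculate the derivative at $\eta=0$ of its $n$th cumulant, first from these moments and then by multilinearity. This gives
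$$
\sum_{b=1}^n\gamma_bv^b = \sum_{l=0}^n\binom nl v^l(1-v)^{n-l}\lambda_l,
$$
where $\lambda_l$ is the right derivative at $\eta=0$ of $C(p,\ldots,p,p+\eta,\ldots,p+\eta)$, with $l$ arguments equal to $p+\eta$. By Lemma \ref{lem_kernel} and \eqref{eq_partials},
$$
\lambda_l = p(1-p)\sum_{\max\{2,\,n-l+1\} \le j \le n-1}\partial_jD(p,\ldots,p).
$$
Thus $\lambda_0=\lambda_1=0$, and $\lambda_l$ has sign $(-1)^{n-3}$ for $l \ge 2$. It follows that $\gamma_1=0$, so $P(x) = (1-x)P_1(x)$ for a polynomial $P_1$, and that
$$
P_1(1) = \sum_{b=2}^n\frac{\gamma_b}{b-1} = \int_0^1v^{-2}\sum_{b=2}^n\gamma_bv^b\dd v
$$
has sign $(-1)^{n-3}$. The leading coefficient of $P_1$ is $(-1)^{n-2}/(n-1)!$, which has the opposite sign. Hence $P$ has a zero in $(1,\infty)$. Let $r$ be its largest real zero. Then there is $K_1>0$ such that $|P(jr)| \ge K_1j^{n-1}$ for all integers $j \ge 2$.

Put $\xi = \theta w^r$ and $h_1=1$. Termwise differentiation gives
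$$
w^bf^{[b]}(w) = p+H_b(\xi), \qquad H_b(\xi) = \sum_{j \ge 1}e_b(jr)h_j\xi^j.
$$
Since $\beta_n(p)=0$, we obtain
$$
w^n\mcalK_n[f](w) = \sum_{j \ge 1}P(jr)h_j\xi^j+N(\xi),
$$
where $N$ is a fixed linear combination of products $H_{b_1}\cdots H_{b_l}$ with $l \ge 2$ and $b_1+\cdots+b_l \le n$. The coefficient of $\xi$ vanishes because $P(r)=0$. For $j \ge 2$, the coefficient of $\xi^j$ in $N$ involves only $h_1,\ldots,h_{j-1}$, so there is a unique choice of $h_j$ for which the whole coefficient of $\xi^j$ vanishes.

It remains to prove convergence. For $1 \le j' \le j$ we have $|e_b(j'r)| \le K_2j^{b-1}$, and in each of the above products $(b_1-1)+\cdots+(b_l-1) \le n-2$. Hence there is a constant $K_3$ such that, for $j \ge 2$, $|h_j|$ is at most the coefficient of $\xi^j$ in
$$
K_3\sum_{l=2}^n\Big(\sum_{j' \ge 1}|h_{j'}|\xi^{j'}\Big)^l.
$$
By induction, $H$ is majorized by the power series $G$ that satisfies $G(0)=0$ and $G = \xi+K_3(G^2+\cdots+G^n)$. The latter converges near $0$ by the implicit function theorem.
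\end{proof}

\subsection{Proof of Theorem \ref{thm_nonmixtures}}

\noindent
\textbf{Proof of Theorem \ref{thm_nonmixtures}(i)}: Let $t = x^{-1/2}$ and $|B|=b$. Then $t^2Q_B$ has the gamma density $x^bu^{b-1}e^{-xu}/(b-1)!$, so $\E\psi(t\|R_B\|) = x^by^{[b]}(x)$. Thus \eqref{eq_blocks} equals $x^n\mcalK_n[y](x)$. Negative values of $t$ are covered by complex conjugation, and $t=0$ by continuity. \qed

\bigskip

\noindent
\textbf{Proof of Theorem \ref{thm_nonmixtures}(ii)}: Choose $s_3>0$ so that $s_2$ lies strictly between $s_1$ and $s_3$. Let $\Gamma$ be the positively oriented circle whose diameter joins $-s_1$ and $-s_3$. The function $w(x) = (x+s_1)/(x+s_2)$ maps the closed exterior of $\Gamma$, including $\infty$, onto the closed disc with diameter $[0,w(-s_3)]$, where $w(-s_3)>1$.

For small $|\theta|$, Lemmas \ref{lem_Moebius} and \ref{lem_series} therefore give a solution of $\mcalK_n[y]=0$ outside $\Gamma$, namely
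\begin{equation}
\label{eq_y}
y(x) = \frac{p}{x+s_1}+\frac{1-p}{x+s_2}+\Delta(x), \qquad \Delta(x) = \frac{(s_2-s_1)\,H\big(\theta w(x)^r\big)}{(x+s_1)(x+s_2)}.
\end{equation}
The function $\Delta$ is analytic outside $\Gamma$, is $O(|x|^{-2})$ at infinity, and satisfies $\Delta(\bar x) = \overline{\Delta(x)}$. Because $r>1$, it is continuous up to $\Gamma$, with $\Delta(-s_1)=0$, and $\sup_\Gamma|\Delta| = O(|\theta|)$. Define the real entire function
\begin{equation}
\label{eq_phi}
\phi(u) = pe^{-s_1u}+(1-p)e^{-s_2u}+\frac{1}{2\pi\ii}\oint_\Gamma \Delta(\zeta)e^{\zeta u}\dd\zeta.
\end{equation}
By Cauchy's theorem, $\phi(0)=1$. By Cauchy's formula for the exterior of $\Gamma$, the Laplace transform of $\phi$ at $x>0$ is $y(x)$.

For $\operatorname{Re}s>0$, the function $N_s(z) = (4\pi s)^{-1/2}\exp(-z^2/(4s))$, $z \in \R$, has Fourier transform $\exp(-st^2)$. So $\phi(t^2)$ is the Fourier transform of the real function
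$$
pN_{s_1}(z)+(1-p)N_{s_2}(z)+\frac{1}{2\pi\ii}\oint_\Gamma \Delta(\zeta)N_{-\zeta}(z)\dd\zeta.
$$
For $\zeta \in \Gamma$, the point $s=-\zeta$ lies in the closed disc with diameter $[0,s_1]$, and $|s| \ge s_3$. Hence $\operatorname{Re}(1/s) \ge 1/s_1$, and $|N_s(z)| \le (s_1/s_3)^{1/2}N_{s_1}(z)$. The contour integral is therefore $O(|\theta|)N_{s_1}(z)$, uniformly in $z$.

For small $|\theta|$ we have thus obtained a positive probability density, and we denote its distribution by $P_\theta$. The same bound gives the convergence in total variation. The characteristic function of $P_\theta$ is $\phi(t^2)$, which is entire and, by part (i), satisfies \eqref{eq_main}.

Suppose that $P_\theta$ were a normal scale mixture. By Theorem \ref{thm_further}(i) it would have at most two components. Then $y$ would be a sum of at most two simple fractions, with residues that add up to $1$. But \eqref{eq_y} shows that, as $x \to -s_1$ from outside $\Gamma$,
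$$
y(x)-\frac{p}{x+s_1} \to \frac{1-p}{s_2-s_1}.
$$
So one fraction would be $p/(x+s_1)$ and the other would be $(1-p)/(x+s_2)$. This means that $\Delta \equiv 0$, which is false for $\theta \neq 0$. \qed

\section{Characterizations of some mixtures of exponential distributions}
\label{sec_exponential}

Now let the $X_m$ and $R_m$ be positive, let $\bar F(t) = \P(X_1 \ge t)$, and write $R_B = \sum_{m \in B}R_m$. The counterpart of \eqref{eq_main} studied in \cite[Section 5]{BR} is
\begin{equation}
\label{eq_exponential}
\sum_{\nu \in \Pi_n}c_\nu\P\Big(\min_{B \in \nu}\frac{X_{\min(B)}}{R_B} \ge t\Big) = 0, \qquad t \ge 0.
\end{equation}
In this section, conditions \eqref{eq_condA} and \eqref{eq_condB} are understood with $Q_m=R_m$.

\begin{theorem}
\label{thm_exponential}
\begin{enumerate}[label=(\roman*), nosep]
\item Let $\bar F(t) = \E\exp(-St)$, where $S>0$. Suppose either that \eqref{eq_condA} holds, or that $S$ and the coefficients have finite moments of all orders and, in addition, \eqref{eq_condB} holds or $n \le 4$. Then \eqref{eq_exponential} holds if and only if $S$ is $n$-Eulerian.
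\item Let $n \ge 4$, and let the coefficients have the standard exponential distribution. Then \eqref{eq_exponential} has solutions with positive densities on $(0,\infty)$ that are not mixtures of exponential distributions.
\end{enumerate}
\end{theorem}

\begin{example}
Let $n=4$ and $R_1=\cdots=R_4=1$. The completely monotone survival functions that satisfy \eqref{eq_exponential} are exactly
$$
\bar F(t) = \Big(\frac12-\frac{1}{2\sqrt3}\Big)e^{-s_1t}+\Big(\frac12+\frac{1}{2\sqrt3}\Big)e^{-s_2t}, \qquad s_1,s_2>0,
$$
with $s_1=s_2$ giving the exponential distributions.
\end{example}

\subsection{Proof of Theorem \ref{thm_exponential}}

By independence, the left-hand side of \eqref{eq_exponential} is $\sum_\nu c_\nu\prod_{B \in \nu}\E\bar F(tR_B)$. This is \eqref{eq_blocks}, with $\bar F(u)$ in place of $\psi(\sqrt u)$, with $R_m$ in place of $R_m^2$, and with $t$ in place of $t^2$. Part (i) therefore follows from Theorems \ref{thm_main} and \ref{thm_further}.

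For part (ii), construct $\phi$ as in \eqref{eq_phi}, but with $0<s_1<s_2<s_3$. The construction up to \eqref{eq_phi} used only that $s_2$ lies between $s_1$ and $s_3$. Now $\operatorname{Re}\zeta \le -s_1$ on $\Gamma$, so
$$
-\phi'(t) = ps_1e^{-s_1t}+(1-p)s_2e^{-s_2t}+O(|\theta|)e^{-s_1t},
$$
uniformly for $t \ge 0$. For small $|\theta|$, therefore, $\phi$ is a survival function with a positive density. It satisfies \eqref{eq_exponential} by the calculation in the proof of Theorem \ref{thm_nonmixtures}(i).

If $\phi$ were a mixture of exponentials, then the mixing variable would have finite moments because $\phi$ is entire, and it would be $n$-Eulerian by part (i). For $\theta \neq 0$, this is excluded by the last paragraph of the proof of Theorem \ref{thm_nonmixtures}(ii). \qed

\section{Concluding remarks and open problems}
\label{sec_conclusions}

For $n \ge 5$, our classification of scale mixtures requires \eqref{eq_condA} or \eqref{eq_condB}. These conditions ensure that the functions inside the joint cumulant concentrate at one endpoint of the support of $S$. Neither holds for Laplace coefficients, or for normal coefficients with unequal variances, and we do not know whether a third component can occur in those cases.

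The solutions in Section \ref{sec_nonmixtures} depend on the Rayleigh distribution of the coefficients. It is an open problem to decide whether, for constant coefficients and $n \ge 4$, the cumulant equation has any solution that is not a scale mixture.

Theorem \ref{thm_nonmixtures}(ii) produces distributions only near a two-component mixture. For $n=4$, it would be interesting to determine exactly which solutions of the Chazy equation in Example \ref{ex_Chazy} correspond to probability distributions.

Finally, Theorem \ref{thm_powers} shows that, unless $Y$ is $n$-Eulerian, the positive zeros of $u \mapsto \kappa_n(Y^u)$ form a bounded set. When $Y$ takes finitely many values, one may ask for a sharp bound on the number of these zeros in terms of $n$ and the number of values.

\end{document}
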